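# A Dichotomy for Learning Probabilistic Circuits from Soft Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit learning by injection is the task of reconstructing the behavior of a network of stochastic gates whose wires can all be manipulated, while only one can be observed. Earlier work gave a polynomial-time algorithm for shallow Boolean circuits and showed that its method breaks down on larger alphabets. This left open which interventions make non-Boolean circuits learnable. We answer this question for every finite menu of single-wire interventions that includes fixing a wire and leaving it alone. For transitively reduced circuits of constant fan-in and logarithmic depth, which include layered ones, learning is either polynomial-time or NP-hard. A decidable algebraic condition on the menu separates the two cases. For circuits with arbitrary acyclic graphs, a group of relabelings suffices exactly when it is transitive on unordered pairs of symbols. On $s$ symbols, the smallest sufficient menus have exactly $s-2$ soft interventions. Finally, we give a menu on four symbols for which shortcut edges turn an easy problem into a hard one.

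## 1 Introduction

Many systems are easier to manipulate than to observe. Angluin, Aspnes, Chen and Wu (2006) modeled this situation by a circuit in which the learner may fix the values of any wires, but reads only the output. Real interventions, however, are often *soft*: they alter a signal without erasing it. Consider a gene network with a single fluorescent reporter, in which each gene is expressed at a low, medium or high level. A knock-out fixes a gene at the lowest level. A knock-down only caps its level, so the gene still responds to its regulators. Before developing such a tool, an experimenter would like to know whether it makes the network easier to learn.

For probabilistic circuits, the answer was known for two symbols, where fixing wires already suffices (Angluin et al., 2009). That algorithm uses *test paths*, experiments that fix everything except one path to the output. The same work shows that test paths can miss a signal entirely on three symbols, and proposes allowing arbitrary functions on the wires instead. It leaves undecided whether, and with which interventions, non-Boolean circuits can be learned efficiently.

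We treat the set of available interventions, the *menu*, as a parameter of the problem. Fixing wires and applying arbitrary functions are then two of infinitely many cases. We show that, without shortcuts, there is only one obstacle to learning: a wire whose two children carry a signal jointly, although no intervention on the wire reveals it to either child alone. If the menu permits such a wire, learning is NP-hard. If it does not, random experiments learn the circuit in polynomial time. The second implication is the difficult one, since a signal can still be *almost* hidden at every layer. Our contributions are:

- We classify all menus for transitively reduced circuits by a decidable criterion (Theorem 3.2).
- We extend the algorithm to all acyclic graphs under a uniform version of the criterion, and show that the criterion alone does not suffice there (Theorem 3.4).
- For all acyclic graphs, we classify the menus given by permutation groups, determine the size of the smallest sufficient menu, and show that unreliable interventions are as useful as reliable ones (Section 5).

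**Related Work.** Angluin et al. (2006) learn deterministic circuits of constant fan-in and logarithmic depth, and prove NP-hardness at unbounded depth. We follow their scheme of discarding wrong gates and assembling the remaining ones. Angluin et al. (2008) study deterministic circuits over growing alphabets, where shortcuts also cause hardness. The closest work is Angluin et al. (2009). Besides the Boolean algorithm, it proves a test path lemma for function injections. Our Lemma A.2 follows its pattern of induction along paths, and our three-wire splitter generalizes its counterexample to test paths.

Our lower bounds combine secret sharing along a formula (Benaloh and Leichter, 1988) with error correction by repetition (von Neumann, 1956). Causal networks can be learned from few interventions when the manipulated variables are also observed (Acharya et al., 2018), which is not the case here. Dichotomies in the tradition of Schaefer (1978) classify problems by their allowed constraints. We know of no earlier classification of circuit learning by its allowed interventions.

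## 2 Background and Definitions

We first recall the model of Angluin et al. (2009), and then extend it to general interventions.

### 2.1 Probabilistic Circuits

Let $\Sigma$ be an alphabet of $s\ge2$ symbols. A *circuit* $C$ has $n$ wires, one of which is the output. Each wire $w$ has a set $\mathrm{pa}(w)$ of at most $k$ parents, and a *gate* $g_w$ that maps their values to a distribution on $\Sigma$. The graph is acyclic, and the gates use independent randomness. The *depth* is the number of edges on a longest directed path.

An edge $u\to v$ is a *shortcut* if there is another directed path from $u$ to $v$. A circuit without shortcuts is *transitively reduced*. For example, this holds when all edges join consecutive layers.

### 2.2 Menus and the Learning Task

An *operation* is a row-stochastic $s\times s$ matrix $T$, which replaces $\sigma$ by $\tau$ with probability $T_{\sigma\tau}$. Functions $\Sigma\to\Sigma$ are special cases. An operation is *soft* if it is neither the identity nor a constant function.

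**Definition 2.1.** A **menu** $\mathcal F$ is a finite set of operations with rational entries that contains the identity and all constant functions. An **experiment** $e$ assigns an operation $e_w\in\mathcal F$ to every wire.

Under $e$, each wire draws a *raw value* from its gate and passes it through $e_w$ to obtain its value. We write $C(e)$ for the distribution of the output. A query submits $e$ and receives one sample from $C(e)$.

**Definition 2.2.** An algorithm **learns** a class of circuits with $\mathcal F$ if, given the wires, a depth bound $D$, an accuracy $\varepsilon\in(0,1)$ and queries to an unknown $C$ in the class, it returns with probability at least $2/3$ a predictor $C'$ such that $C'(e)$ is within total variation distance $\varepsilon$ of $C(e)$ for every experiment $e$.

The graph is unknown, while $s$, $\mathcal F$ and $k\ge2$ are constants. Our algorithm returns a circuit of fan-in at most $k$ and depth at most $D$. Our lower bounds hold for predictors of any form.

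## 3 Classifying Menus of Interventions

We begin with the obstacle that non-Boolean wires create. We then state the dichotomy and discuss the role of shortcuts.

### 3.1 Split Signals and Closed Menus

Let $\Sigma=\{-1,0,1\}$. Suppose that a hidden bit decides whether a wire $w$ equals $0$ or is uniform on $\{\pm1\}$. Two children independently output a sign with mean $w$. Each child is a fair coin in both cases, but their product has mean $0$ in the first case and $1$ in the second. Fixing $w$ erases the bit, and negating $w$ changes nothing. Capping $w$ at $0$, however, gives each child mean $0$ or $-1/2$, so a single child now reveals the bit.

To generalize this, let $V$ be the space of row vectors in $\mathbb R^\Sigma$ with sum zero. A vector $\delta\in V$ describes a change in the distribution of a wire. A function $f:\Sigma\to\mathbb R$, written as a column vector, describes how a child responds to the wire. The largest change that the menu can show to this child is
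$$\langle\delta,f\rangle=\max_{T\in\mathcal F}|\delta Tf|.$$
The product of two such children responds according to the pointwise square $f^2$.

**Definition 3.1.** A menu is **closed** if $\langle\delta,f\rangle=0$ implies $\langle\delta,f^2\rangle=0$, for all $\delta\in V$ and all $f$.

This is a first-order sentence over the reals, so it is decidable (Tarski, 1951).

### 3.2 The Dichotomy

**Theorem 3.2.** *Let $\mathcal F$ be any menu.*

1. *If $\mathcal F$ is closed, transitively reduced circuits can be learned in time $\mathrm{poly}(n,2^D,1/\varepsilon)$ with non-adaptive queries.*
2. *If $\mathcal F$ is not closed, transitively reduced circuits of fan-in $2$ and depth at most $\log_2n$ cannot be learned in polynomial time with $\varepsilon=1/3$, unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized exponential time hypothesis, this holds already at depth $O(\log\log n)$.*

Part 1 turns a statement about exact zeros into a polynomial bound, and this is not automatic. Take $\Sigma=\{0,1,2\}$ with the single soft operation $x\mapsto\min(x+1,2)$. This menu is closed, by criterion (C) in Appendix A.1. For $\delta=(\lambda,1-\lambda,-1)$, $f=(1,0,\lambda)^\top$ and small $\lambda>0$, we have
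$$\langle\delta,f\rangle=\lambda^2,\qquad \langle\delta,f^2\rangle=\lambda-\lambda^2.$$
Restricting attention to one child can thus square the signal. Applied at every layer, this estimate would leave a signal of size $\varepsilon^{2^D}$. The core of our proof is an inequality showing that the loss in the exponent occurs only once, whatever the depth.

### 3.3 Circuits with Shortcuts

A shortcut lets a wire change how its own signal is processed further downstream. To handle this, we use a uniform version of closedness.

**Definition 3.3.** A menu is **robust** if there is a constant $K\ge1$ with the following property. Whenever a function $f$ and a finite set of functions $\mathcal H$ satisfy
$$|f(\sigma)-f(\tau)|\le\max_{h\in\mathcal H}|h(\sigma)-h(\tau)|\quad\text{for all }\sigma,\tau,$$
we have $\langle\delta,f\rangle\le K\max_{h\in\mathcal H}\langle\delta,h\rangle$ for all $\delta\in V$.

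Robust menus are closed, since the increments of $f^2$ are bounded by those of $2\|f\|_\infty f$.

**Theorem 3.4.**

1. *With a robust menu, all circuits can be learned in time $\mathrm{poly}(n,2^D,1/\varepsilon)$ with non-adaptive queries.*
2. *There is a closed menu on four symbols with which circuits of fan-in $2$ and depth at most $\log_2n$ cannot be learned in polynomial time with $\varepsilon=1/3$, unless 3SAT with $m$ clauses has a randomized algorithm running in time $2^{O(\log^3m)}$.*

The restriction on the graph in Theorem 3.2(1) therefore cannot be dropped, under a standard complexity assumption.

## 4 Learning Circuits from Random Experiments

One algorithm gives both positive results. A *candidate* $(w,P,g)$ proposes for the wire $w$ a set $P$ of at most $k$ other wires as parents, and a gate $g$. For an experiment $e$ that fixes $P$ to values $x$, its *residual* is
$$R(e)=C(e)-\sum_{\sigma\in\Sigma}\big(g(x)e_w\big)_\sigma\,C(e[w\leftarrow\sigma]),\tag{1}$$
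where $e[w\leftarrow\sigma]$ is $e$ with $w$ fixed to $\sigma$. The residual compares the real wire with a simulation of the candidate. It can be estimated by queries, and it vanishes for the true gate.

The algorithm has parameters $\alpha$ and $M$, which are set in Appendix A.5.

1. **Enumerate.** List all candidates whose probabilities are multiples of $1/\lceil s/\alpha\rceil$.
2. **Test.** Draw $M$ experiments uniformly from $\mathcal F^n$. For each drawn $e$, each candidate and each $x\in\Sigma^P$, estimate the total variation norm of $R(e[P\leftarrow x])$ to within $\alpha$. Discard the candidate if an estimate exceeds $2\alpha$.
3. **Assemble.** In rounds $0,\dots,D$, place every remaining wire that has a surviving candidate whose parents were all placed in earlier rounds, and give it that gate.

## 5 Applications

The following results hold for arbitrary acyclic graphs. We call a menu *easy* if the conclusion of Theorem 3.4(1) holds for it, and *hard* if that of Theorem 3.2(2) does. Proofs are in Appendix A.8.

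### 5.1 Relabeling the Symbols

A permutation group is *2-homogeneous* if it is transitive on unordered pairs of distinct symbols.

**Corollary 5.1.** *The menu consisting of the constants and a permutation group $G$ is easy if $G$ is 2-homogeneous, and hard otherwise. Every menu containing a 2-homogeneous group is easy.*

Additive shifts modulo $s$ are thus easy for $s\le3$ and hard for $s\ge4$, while affine maps over a finite field are always easy. The two menus of Angluin et al. (2009) are the extreme cases. Value injection is the trivial group, which is 2-homogeneous only for $s=2$, and function injection contains the symmetric group.

### 5.2 The Smallest Sufficient Menus

**Corollary 5.2.** *Let $s\ge3$.*

1. *Every menu with fewer than $s-2$ soft operations is hard.*
2. *On $\Sigma=\{0,\dots,s-1\}$, the $s-2$ caps $x\mapsto\min(x,j)$, $1\le j\le s-2$, give an easy menu.*
3. *Every choice of $2s-4$ soft operations outside a proper algebraic subset gives an easy menu.*

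In the gene network example, a single knock-down is therefore enough.

### 5.3 Unreliable Interventions

**Corollary 5.3.** *In both positive results, the queries can be restricted to any fixed finite set $\mathcal F_0$ of rational operations whose linear span contains $\mathcal F$. The guarantee still covers all experiments over $\mathcal F$.*

For example, each intervention may take effect only with a known constant probability $p>0$, which replaces $T$ by $pT+(1-p)I$.

## 6 Conclusion and Discussion

For transitively reduced circuits, a menu permits efficient learning exactly when it prevents a signal from being split between two children, assuming $\mathsf{NP}\ne\mathsf{RP}$. For permutation groups, the same criterion is exact on all acyclic graphs.

Two limitations remain. First, on circuits with shortcuts we do not classify the menus that are closed but not robust. Theorem 3.4(2) shows that a finer criterion is needed there. Second, the degree of the polynomial running time depends on the alphabet, the fan-in and the menu, and we have not optimized it.

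## A Proofs

### A.1 Preliminaries

**Norms.** Put $\|\delta\|=\frac12\sum_\sigma|\delta_\sigma|$ and $\operatorname{osc}f=\max f-\min f$. Linear functionals on $V$ are functions modulo constants, with dual norm $\operatorname{osc}$. Stochastic matrices preserve $V$ and do not increase the norm. Hence $\langle\delta,f\rangle$ is a seminorm in each argument and is at most $\|\delta\|\operatorname{osc}f$. For a seminorm $N$ on $V$, put $N^+(\delta)=\max_{T\in\mathcal F}N(\delta T)$.

**Closed menus.** The space $\mathcal N_\delta=\{f:\langle\delta,f\rangle=0\}$ is linear and contains the constants. By polarization, it is closed under squaring if and only if it is closed under products. This holds if and only if it consists of all functions that are constant on the blocks of some partition of $\Sigma$. Taking annihilators gives:

> **(C)** A menu is closed if and only if, for every $\delta\in V$, the space $\operatorname{span}\{\delta T:T\in\mathcal F\}$ is spanned by vectors of the form $1_\sigma-1_\tau$.

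**Łojasiewicz inequality** (Bochnak et al., 1998, Corollary 2.6.7). Let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set, and let $F_2$ vanish wherever $F_1$ does. Then $|F_2|^\ell\le c|F_1|$ for some integer $\ell\ge1$ and some constant $c$.

**Responses.** A wire is *fixed* if its operation is a constant function. An experiment *extends* a partial assignment $\rho$ if it fixes the assigned wires to their assigned values. We write $e[\rho]$ for $e$ with these wires fixed in this way. Given an event $O\subseteq\Sigma$, the *response* of $e$ at $w$ is
$$f_{w,e}(\sigma)=C(e[w\leftarrow\sigma])(O)\in[0,1].$$

**Path experiments.** A *path experiment from $w$* is one whose unfixed wires all lie on a single directed path from $w$ to the output. Let $\mathcal P(w,\rho)$ be the set of responses at $w$ of the path experiments from $w$ that extend $\rho$. Put $N_{w,\rho}(\delta)=\max_{h\in\mathcal P(w,\rho)}|\delta h|$, with an empty maximum equal to zero. This is a seminorm bounded by $\|\cdot\|$.

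### A.2 Theorems 3.2 and 3.4 – Proof Outline

1. (A.3) We prove an inequality for a single wire that has the same exponent in its hypothesis and its conclusion.
2. (A.4) We iterate it to show that path experiments detect every signal with polynomial loss.
3. (A.5) We deduce that the algorithm is correct, which proves part 1 of both theorems.
4. (A.6) We build hard circuits from split signals, which proves Theorem 3.2(2).
5. (A.7) We use shortcuts to split a signal almost perfectly, which proves Theorem 3.4(2).

### A.3 Proof Step 1: An Inequality That Preserves Its Exponent

**Lemma A.1.** *For every closed menu there are constants $q,K\ge1$ with the following property. Let $N\le\|\cdot\|$ be a seminorm on $V$, and let*
$$\Phi=\{\varphi:\ |\delta\varphi|\le N(\delta)^{1/q}\text{ whenever }\|\delta\|\le1\}.$$
*Suppose that for each pair $\sigma,\tau$, some $\varphi\in\Phi$ satisfies $|f(\sigma)-f(\tau)|\le|\varphi(\sigma)-\varphi(\tau)|$. Then*
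$$\langle\delta,f\rangle\le K\,N^+(\delta)^{1/q}\quad\text{whenever }\|\delta\|\le1.$$

*Proof.* For $\sigma\ne\tau$, define
$$\mu_\delta(\sigma,\tau)=\min_{B\subseteq\Sigma:\ \sigma\in B,\ \tau\notin B}\langle\delta,1_B\rangle,\qquad [\delta,f]=\max_{\sigma\ne\tau}\ \mu_\delta(\sigma,\tau)\,|f(\sigma)-f(\tau)|.$$
Then $[\delta,\cdot]$ is a seminorm, and $[\delta,f]\le\|\delta\|\operatorname{osc}f$. All constants below depend only on the menu.

*(i) For all $\delta$ and $f$, we have $\langle\delta,f\rangle\le c_1[\delta,f]$.*

Let $A$ be a nonempty proper subset of $\Sigma$. For each $\sigma\in A$ and $\tau\notin A$, choose a set $B_{\sigma\tau}$ that contains $\sigma$ but not $\tau$. Then
$$A=\bigcup_{\sigma\in A}\ \bigcap_{\tau\notin A}B_{\sigma\tau}.$$
Since $\mathcal N_\delta$ is an algebra, the seminorm $\delta\mapsto\langle\delta,1_A\rangle$ vanishes on the kernel of the seminorm $\delta\mapsto\max_{\sigma,\tau}\langle\delta,1_{B_{\sigma\tau}}\rangle$. In finite dimension, the first is therefore at most a constant times the second. There are finitely many choices of sets, so one constant $c$ serves for all of them. Choosing minimizers gives
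$$\langle\delta,1_A\rangle\le c\max_{\sigma\in A,\ \tau\notin A}\mu_\delta(\sigma,\tau).$$

Let $t_0<t_1<\cdots$ be the values of $f$, and put $A_i=\{f\ge t_i\}$. Then $f=t_0+\sum_{i\ge1}(t_i-t_{i-1})1_{A_i}$. Moreover, $t_i-t_{i-1}\le|f(\sigma)-f(\tau)|$ whenever $\sigma\in A_i$ and $\tau\notin A_i$. This proves (i) with $c_1=sc$.

*(ii) There are $\ell,c_2\ge1$ such that, for all $\|\delta\|\le1$ and all nonconstant $h$,*
$$[\delta,h]\le c_2\,\langle\delta,h\rangle^{1/\ell}(\operatorname{osc}h)^{1-1/\ell}.\tag{2}$$

Suppose that $\langle\delta,h\rangle=0$. Then $\mathcal N_\delta$ contains the indicator of every level set of $h$. Hence $\mu_\delta(\sigma,\tau)=0$ whenever $h(\sigma)\ne h(\tau)$, and so $[\delta,h]=0$. Both quantities are continuous and semialgebraic on $\{\|\delta\|\le1\}\times[0,1]^\Sigma$. We apply the Łojasiewicz inequality there, and obtain (2) by shifting and rescaling $h$.

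*(iii) Set $q=2\ell$. For $\varphi\in\Phi$, $\|\delta\|\le1$ and $\zeta=N^+(\delta)^{1/q}$, we have $[\delta,\varphi]\le12c_2\zeta$.*

We use the dyadic decomposition of real interpolation theory (Bergh and Löfström, 1976). For $x\ge0$ and $\theta>0$, we have $x\le\theta+\theta^{1-q}x^q$. Applying this to $x=|\xi\varphi|$ with $\|\xi\|=1$, and extending by homogeneity, gives
$$|\xi\varphi|\le\theta\|\xi\|+\theta^{1-q}N(\xi)\quad\text{for all }\xi\in V.$$

By the Hahn–Banach theorem, a functional bounded by a sum of two seminorms is a sum of two functionals, one bounded by each. With $\theta_j=2^{-j}$, we can thus write $\varphi=a_j+b_j$ modulo constants, where
$$\operatorname{osc}a_j\le\theta_j,\qquad|\xi b_j|\le\theta_j^{1-q}N(\xi)\quad\text{for all }\xi\in V.$$
Since $\operatorname{osc}\varphi\le1$, we may take $a_0=\varphi$ and $b_0=0$.

Put $h_j=a_{j-1}-a_j=b_j-b_{j-1}$. Then $\varphi=\sum_{j\ge1}h_j$ modulo constants. The two expressions for $h_j$ give
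$$\operatorname{osc}h_j\le3\theta_j,\qquad\langle\delta,h_j\rangle\le2\theta_j^{1-q}\zeta^q.$$
The first bound gives $[\delta,h_j]\le3\theta_j$. Inserting both into (2) gives
$$[\delta,h_j]\le3c_2\,\theta_j^{1-q/\ell}\zeta^{q/\ell}=3c_2\,\zeta^2/\theta_j.$$
Summing the geometric series over $\theta_j\le\zeta$ and over $\theta_j>\zeta$, we obtain
$$[\delta,\varphi]\le3c_2\sum_j\min(\theta_j,\zeta^2/\theta_j)\le12c_2\zeta.$$

Finally, the hypothesis on $f$ implies $[\delta,f]\le\sup_{\varphi\in\Phi}[\delta,\varphi]$. Together with (i) and (iii), this proves the lemma. ∎

### A.4 Proof Step 2: Path Experiments Detect Every Signal

We treat two cases together.

- **Case (a).** The menu is closed, $C$ is transitively reduced, and $q,K$ come from Lemma A.1.
- **Case (b).** The menu is robust with constant $K$, and $q=1$.

Put $\kappa_w=1$ for the output and $\kappa_w=2K\sum_{u\text{ child of }w}\kappa_u$ for all other wires. At most $k^j$ paths of length $j$ end at the output, so $\kappa_w\le\kappa:=(2Kk)^{D+1}$.

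**Lemma A.2.** *In both cases, let $\rho$ be a partial assignment that does not assign $w$, and let $e$ extend $\rho$. Then*
$$\langle\delta,f_{w,e}\rangle\le\kappa_w\,N_{w,\rho}^+(\delta)^{1/q}\quad\text{whenever }\|\delta\|\le1.$$

*Proof.* We use induction in reverse topological order, and write $f=f_{w,e}$. If $w$ is the output, then $f=1_O\in\mathcal P(w,\rho)$, and the claim follows from $x\le x^{1/q}$ on $[0,1]$. If $w$ has no path to the output, then $f$ is constant.

Otherwise, list the children of $w$ in topological order as $u_1,\dots,u_r$, and fix symbols $\sigma\ne\tau$. Let $Z_j$ be the probability of $O$ under $e$ when $u_1,\dots,u_j$ read $\sigma$ on $w$ and the other children read $\tau$. Then $Z_0=f(\tau)$ and $Z_r=f(\sigma)$.

Runs $j-1$ and $j$ differ only at the gate of $u=u_j$. Condition on the values of all wires before $u$ other than $w$. These have the same joint law in both runs. Let $\rho'$ consist of these values, of $w=\tau$, and of $\rho$. Let $Q$ be the stochastic matrix whose row $x$ is the raw distribution of $u$ when $w=x$ and the other parents follow $\rho'$. Then $Z_j-Z_{j-1}$ is an average over $\rho'$ of $\varphi(\sigma)-\varphi(\tau)$, where
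$$\varphi=Q\,e_u\,f_{u,e[\rho']}.$$

If $\rho$ assigns $u$, or if $u$ has no path to the output, then $\varphi$ is constant. Otherwise, the induction hypothesis applied to $\delta Q$ gives
$$|\delta\varphi|\le\kappa_u\max_{T\in\mathcal F,\ h\in\mathcal P(u,\rho')}|\delta QTh|^{1/q}\quad\text{whenever }\|\delta\|\le1.\tag{3}$$

Consider $T\in\mathcal F$ and $h=f_{u,p}$, where $p$ is a path experiment from $u$ that extends $\rho'$. Let $p'$ be $p$ with operation $T$ at $u$. This is a path experiment from $w$ that extends $\rho$. Put $H(x,y)=C(p[w\leftarrow x,u\leftarrow y])(O)$. All parents of $u$ are fixed in $p$, so
$$h=H(\tau,\cdot),\qquad f_{w,p'}(x)=\sum_y(QT)_{xy}H(x,y).\tag{4}$$

*Case (a).* Every unfixed wire of $p[w\leftarrow x,u\leftarrow y]$ is a proper descendant of $u$. As there are no shortcuts, none of them is a child of $w$. Hence $H$ does not depend on $x$, and (4) gives $QTh=f_{w,p'}\in\mathcal P(w,\rho)$. By (3), the function $\varphi/\kappa_u$ lies in the set $\Phi$ of Lemma A.1 for $N=N_{w,\rho}$. Summing over $j$ shows that $f/\sum_j\kappa_{u_j}$ satisfies the hypothesis of that lemma. This proves the claim.

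*Case (b).* Put $\xi=1_\sigma-1_\tau$. By (4),
$$\xi QTh=\xi f_{w,p'}-\sum_y(QT)_{\sigma y}\ \xi H(\cdot,y).$$
Each $H(\cdot,y)$ is the response at $w$ of $p[u\leftarrow y]$, so it belongs to $\mathcal P(w,\rho)$. Thus $|\xi QTh|\le2N_{w,\rho}(\xi)$. Applying (3) to $\xi$ and summing over $j$ gives
$$|f(\sigma)-f(\tau)|\le2\Big(\sum_j\kappa_{u_j}\Big)\max_{h'\in\mathcal P(w,\rho)}|h'(\sigma)-h'(\tau)|.$$
This holds for all pairs $\sigma,\tau$, so robustness proves the claim. ∎

### A.5 Proof Step 3: Correctness of the Algorithm

Set $\alpha=\frac14(\varepsilon/(n\kappa))^q$ and $W=(k+1)(D+2)$. Call a candidate $(w,P,g)$ *bad* if $\|R(e)\|>\varepsilon/n$ for some experiment $e$ that fixes $P$.

**Lemma A.3.** *For every bad candidate, there are a set $S\supseteq P\cup\{w\}$ of at most $W$ wires and an assignment of operations from $\mathcal F$ to $S$, fixing $P$, such that $\|R\|\ge4\alpha$ whatever operations are applied outside $S$.*

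*Proof.* Choose $e$ and $O$ with $|R(e)(O)|>\varepsilon/n$. The proper ancestors of $w$ in $C$ have the same joint law in all experiments that appear in (1). Hence $R(e)$ is an average of residuals of experiments that also fix these ancestors. We may therefore assume that $e$ fixes $\mathrm{pa}(w)$.

Let $\rho$ be the assignment that $e$ makes on $P\cup\mathrm{pa}(w)$, and put $\delta=g_w(\rho)-g(\rho)$. Every experiment $p$ that extends $\rho$ satisfies
$$R(p)(O)=\delta\,p_w\,f_{w,p}.$$
In particular, $\langle\delta,f_{w,e}\rangle>\varepsilon/n$. By Lemma A.2, there are $T\in\mathcal F$ and a path experiment $p$ from $w$ that extends $\rho$ with $|\delta Tf_{w,p}|\ge4\alpha$. Set $p_w=T$.

Let $S$ consist of $P$, the wires of the path and their parents. Then $|S|\le k+(k+1)(D+1)\le W$. The wires of $S$ off the path are fixed, so operations outside $S$ do not affect any term of (1). ∎

*Proof of Theorems 3.2(1) and 3.4(1).* The number $n_c$ of candidates is polynomial in $n$ and $1/\alpha$. Take $M=\lceil|\mathcal F|^W\ln(6n_c)\rceil$. A uniform experiment matches a given assignment from Lemma A.3 with probability at least $|\mathcal F|^{-W}$. Thus, with probability at least $5/6$, the assignment of every bad candidate is matched. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $5/6$. The queries are non-adaptive, and the time is $\mathrm{poly}(n,2^D,1/\varepsilon)$.

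Suppose that both events occur. Then every bad candidate is discarded. Each true gate has a listed rounding within distance $\alpha$. Its residual always has norm at most $\alpha$, so it survives. By induction, a wire whose longest incoming path in $C$ has length $j$ is placed by round $j$. The algorithm thus returns a circuit $C'$ of depth at most $D$ with no bad gate.

Fix any experiment $e$. Order the wires $w_1,\dots,w_n$ by their round, and let $X_1,\dots,X_n$ be their values in $C'$ under $e$. Put $e^j=e[w_1\leftarrow X_1,\dots,w_j\leftarrow X_j]$. Then $e^0=e$ and $\mathbb E\,C(e^n)=C'(e)$.

The experiment $e^{j-1}$ fixes the proposed parents of $w_j$. Writing $R_j$ for the residual of the gate chosen for $w_j$, we obtain
$$\mathbb E\,[C(e^{j-1})-C(e^j)]=\mathbb E\,R_j(e^{j-1}).$$
Each of these $n$ terms has norm at most $\varepsilon/n$. Hence $\|C(e)-C'(e)\|\le\varepsilon$. ∎

### A.6 Proof Step 4: Split Signals Make Learning Hard

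We encode bits $\pm1$ by two symbols, and let gates that expect a bit read every other symbol as $+1$. Any operation on such a wire then acts as a binary channel.

A *splitter* is a circuit fragment of fan-in $2$ with one input bit and two output bits $A,B$, called *shares*.

- It has *leak* $\eta$ if, under every experiment, flipping the input changes the law of each individual share by at most $\eta$ in total variation.
- It has *signal* $\Delta\in(0,2]$ if, under some experiment, flipping the input changes $\mathbb E[AB]$ by $\Delta$.

**Lemma A.4.** *A menu that is not closed has a three-wire splitter with leak $0$ and positive signal.*

*Proof.* Take $\delta$, $f$ and $T_0\in\mathcal F$ with $\langle\delta,f\rangle=0$ and $\delta T_0f^2\ne0$. Let $\pi$ be the uniform distribution. After rescaling, $|f|\le1$ and $\pi\pm\delta$ are distributions. On input $b$, a wire $w$ draws from $\pi+b\delta$. The shares read $w$ and independently draw signs with mean $f(w)$.

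Under any operation $T\in\mathcal F$ on $w$, each raw share has mean $\pi Tf$, whatever $b$ is. Under $T_0$, with the identity on the shares, $\mathbb E[AB]=\pi T_0f^2+b\,\delta T_0f^2$. ∎

The conditions on $\delta$ and $f$ are semialgebraic over $\mathbb Q$. By Tarski's theorem, their entries can be chosen algebraic. These gates can therefore be sampled in polynomial time with exponentially small error.

**Lemma A.5.** *Take a splitter with $t$ wires, leak $\eta$ and signal $\Delta$, and put $r=\lceil32\Delta^{-2}\ln(16/\Delta)\rceil$. For every 3-CNF formula $\psi$ with $2^d$ clauses, $d\ge1$, there are circuits $C_+,C_-$ of fan-in $2$, depth $O(d(t+\log r))$ and size $(tr)^{O(d)}$ with the following properties. They contain one parentless wire for each variable of $\psi$, and differ only in the gate of one further parentless wire.*

1. *If $\psi$ is satisfiable, then $\|C_+(e)-C_-(e)\|\ge3/4$ for some $e$.*
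2. *For every $e$, conditionally on any values of the variable wires that falsify $\psi$, the two output laws are within distance $(3r)^d\eta$.*
3. *For the splitter of Lemma A.4, both circuits are transitively reduced.*

*Proof.* For a block of $2^i$ clauses, we recursively build a *lock* with one input bit and one output bit. All locks read the same variable wires.

- *One clause.* The lock has three *literal wires*. Each reads the input and one variable wire. It copies the input if its literal is true, and outputs $-1$ otherwise. Two further gates compute the maximum of the three.
- *Larger blocks.* The input feeds $r$ copies of the splitter. In copy $j$, the share $A_j$ enters a fresh lock for the first half of the block, and $B_j$ enters a fresh lock for the second half. Call the outputs of these locks $\hat A_j$ and $\hat B_j$. Let $a_+,a_-$ be the values of $\mathbb E[AB]$ for the two inputs, in the experiment that attains the signal. A *decoder* outputs a sign $b$ for which $a_b$ is closest to $\frac1r\sum_j\hat A_j\hat B_j$.

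The decoder is a threshold of $r$ products, so it has a fan-in-2 circuit of size $\mathrm{poly}(r)$ and depth $O(\log r)$. We subdivide each of its edges by a copying wire. Finally, $C_b$ feeds a wire with the constant gate $b$ into the lock for all clauses. The size and depth bounds follow from the recursion.

*Property 1.* Fix the variable wires to a satisfying assignment. Use the experiment that attains the signal in every splitter, and the identity elsewhere. We claim that every lock reproduces its input except with probability $\gamma=\Delta/16\le1/8$.

A lock for one clause makes no error. In the inductive step, $\mathbb E[\hat A_j\hat B_j]$ lies within $4\gamma=\Delta/4$ of $a_b$, and the copies are independent given the input $b$. An error requires the average to deviate from its mean by at least $\Delta/4$ in a given direction. By Hoeffding's inequality, this has probability at most $e^{-r\Delta^2/32}\le\gamma$. Hence the distance between the two circuits is at least $1-2\gamma\ge3/4$.

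*Property 2.* Fix $e$ and the values of the variable wires. Among the locks for $2^i$ clauses that contain a falsified clause, let $\eta_i$ be the largest distance between the output laws for the two inputs. Then $\eta_0=0$, since all three raw literal values equal $-1$.

For $i\ge1$, suppose by symmetry that a falsified clause lies in the first half. Given $A_j$, the law of $\hat A_j$ is within $\eta_{i-1}$ of a fixed law $\nu_j$. The two sublocks are independent given their inputs. So for each input of the lock, the law of $(\hat A_j,\hat B_j)$ is within $\eta_{i-1}$ of the product of $\nu_j$ and the law of $\hat B_j$.

The value $\hat B_j$ is obtained from $B_j$ by a fixed channel, so its law changes by at most $\eta$ when the input flips. The $r$ copies are independent given the input, and under $e$ the decoder is a fixed channel applied to them. Thus $\eta_i\le r(\eta+2\eta_{i-1})$, which gives $\eta_d\le(3r)^d\eta$. An operation on the wire that carries $b$ cannot increase this distance.

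*Property 3.* Every edge enters a wire of in-degree one, leaves a wire of out-degree one, or enters a literal wire. Edges of the first two kinds are never shortcuts. Neither parent of a literal wire is an ancestor of the other, so edges of the third kind are not shortcuts either. ∎

**The reduction.** Given $\psi$ with $m$ clauses, repeat clauses until their number is a power of two, so that $d=O(\log m)$. Add isolated wires until the depth is at most $\log_2n$. This gives
$$n=2^{O(d(t+\log r))}.$$
Run a polynomial-time learner with $\varepsilon=1/3$, and answer its queries by simulating $C_+$. Accept if the variable wires satisfy $\psi$ in some query. An unsatisfiable formula is never accepted.

Suppose that $\psi$ is satisfiable, and let $p$ be the probability of acceptance. Couple this run with a run on $C_-$. Use the same randomness for the learner and, as long as the runs agree, the same values of the variable wires. By property 2, a query with a falsifying assignment separates the runs with probability at most $(3r)^d\eta$.

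If the runs never separate, they return the same predictor. By property 1, this predictor is wrong for at least one of the two circuits. Adding the two success probabilities gives $\frac43\le1+p+n^{O(1)}(3r)^d\eta$, that is,
$$p\ge\tfrac13-n^{O(1)}(3r)^d\eta.\tag{5}$$

*Proof of Theorem 3.2(2).* With the splitter of Lemma A.4, the numbers $t$ and $r$ are constants and $\eta=0$. Thus $n=\mathrm{poly}(m)$, and (5) places 3SAT in $\mathsf{RP}$.

For the second statement, pad instead to $n=2^{\lceil m^{1/4}\rceil}$, which is possible for large $m$. The depth is then $O(\log m)=O(\log\log n)$. A formula on $v$ variables has $O(v^3)$ distinct clauses, so the reduction decides 3SAT in randomized time $2^{o(v)}$. This contradicts the randomized exponential time hypothesis. ∎

### A.7 Proof Step 5: Shortcuts Can Defeat a Closed Menu

Let $\Sigma=\{0,1\}\times\{\pm1\}$. We call the two coordinates of a symbol its *class* and its *sign*. The menu consists of the identity, all functions that depend only on the class, and the function
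$$T_\downarrow:\quad(1,z)\mapsto(0,z),\qquad(0,z)\mapsto(0,+1).$$

**The menu is closed.** If $\delta$ has nonzero total mass on class $0$, its images under the class functions span $V$. Otherwise, $\delta=a_0\delta_0+a_1\delta_1$, where $\delta_c=1_{(c,+1)}-1_{(c,-1)}$. The class functions annihilate such a vector, and $\delta T_\downarrow=a_1\delta_0$. The span of its images is thus $\operatorname{span}\{\delta_0,\delta_1\}$, $\operatorname{span}\{\delta_0\}$ or $\{0\}$. Criterion (C) applies.

**Lemma A.6.** *For every $L\ge1$, this menu has a splitter with $2L+2$ wires, leak at most $2^{-L^2}$ and signal at least $8^{-L}$.*

*Proof.* Put $\lambda=2^{-L}$, $v(0)=\lambda$ and $v(1)=1$. The input is a bit $y_L$. It is followed by the wires
$$w_L,\ y_{L-1},\ w_{L-1},\ \dots,\ w_1,\ y_0,\ A,\ B,$$
where the $y_j$ carry bits. Let $c_j$ be the class of the value of $w_j$, and set $c_{L+1}=0$. The gates have fan-in at most $2$:

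- The wire $w_j$ reads $y_j$ and $c_{j+1}$. It draws a uniform class. Its sign has mean $y_j$ in class $0$, and mean $y_j\,v(c_{j+1})$ in class $1$.
- The bit $y_{j-1}$ reads $w_j=(c,z)$ and $c_{j+1}$. It has mean $z$ if $c=0$, and mean $-z\lambda/v(c_{j+1})$ if $c=1$.
- The shares read $y_0$ and $c_1$. They are drawn independently with mean $v(c_1)(1+y_0)/2$.

Fix an experiment, and let $Y$ be either one raw share or the product of both. All wires after $y_j$ depend on the earlier ones only through $(y_j,c_{j+1})$. The expectation of $Y$ when these two values are set to $(y,c)$ is affine in $y$. Call its slope $\Gamma_j(c)$. Then $\Gamma_0=v/2$ for one share, and $\Gamma_0=v^2/2$ for the product.

The operation on $y_{j-1}$ transforms its mean by an affine map with some slope $\beta_j\in[-1,1]$. Averaging over the raw class of $w_j$ gives, according to the operation on $w_j$,
$$\Gamma_j(c)=\begin{cases}\frac{\beta_j}2\big(\Gamma_{j-1}(0)-\lambda\Gamma_{j-1}(1)\big)&\text{for the identity},\\[2pt]\frac{\beta_j}2\,\Gamma_{j-1}(0)\,v(c)&\text{for }T_\downarrow,\\[2pt]0&\text{for a class function}.\end{cases}$$

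Each of these maps sends $v$ to a multiple of $v$, with a factor of absolute value at most $\lambda$. For one share, we therefore have $|\Gamma_L(0)|\le\lambda^L$ under every experiment. This bounds the leak.

For the product, use the identity everywhere. Then $\Gamma_1$ is the constant $-\lambda(1-\lambda)/4$, and each further step multiplies it by $(1-\lambda)/2$. The signal is
$$2|\Gamma_L(0)|=\lambda\Big(\frac{1-\lambda}2\Big)^L\ge8^{-L}.\qquad∎$$

*Proof of Theorem 3.4(2).* Use this splitter with $L=d^2$ in the reduction of Appendix A.6. Its gates are rational, and $a_\pm$ can be computed in time $2^{O(L)}$. Both $t$ and $\log r$ are $O(d^2)$, so $n=2^{O(d^3)}$. The error term in (5) is $2^{O(d^3)-d^4}$, which tends to zero. A polynomial-time learner would thus decide 3SAT in randomized time $2^{O(\log^3m)}$. ∎

### A.8 Proofs of the Corollaries

Call a menu *spanning* if $\operatorname{span}\{\delta T:T\in\mathcal F\}=V$ for every nonzero $\delta\in V$. In this case, $\langle\delta,f\rangle>0$ for all nonzero $\delta$ and nonconstant $f$. By compactness, $\langle\delta,f\rangle\ge c\|\delta\|\operatorname{osc}f$ for some $c>0$. Hence spanning menus are robust with $K=1/c$. Every menu that contains a spanning menu is spanning.

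*Proof of Corollary 5.1.* Suppose that $G$ is 2-homogeneous, and let $U\subseteq V$ be a $G$-invariant subspace. The orthogonal projection onto $U$ is symmetric and commutes with $G$, so its off-diagonal entries are all equal. Its rows sum to zero, so it acts as a scalar on $V$. Hence $U=\{0\}$ or $U=V$, and the menu is spanning.

Otherwise, an orbit of unordered pairs is a graph on $\Sigma$ that is neither empty nor complete. Its Laplacian commutes with $G$ and is not a scalar on $V$. One of its eigenspaces thus gives an orthogonal decomposition $V=U_1\oplus U_2$ into nonzero invariant subspaces.

Suppose that the menu is closed. By (C), each $U_i$ is then spanned by vectors $1_\sigma-1_\tau$. Regard these vectors as edges of color $i$. Together they span $V$, so they form a connected graph in which both colors occur. Two edges of different colors then share an endpoint, and the corresponding vectors are not orthogonal. This is a contradiction, so Theorem 3.2(2) applies. ∎

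*Proof of Corollary 5.2.*

(1) Take $\delta=(s-1,-1,\dots,-1)$. No nonempty proper subset of $\Sigma$ has $\delta$-mass zero. Since the identity is in the menu, $\mathcal N_\delta$ contains no nonconstant indicator. For a closed menu, $\mathcal N_\delta$ therefore consists of the constants, and the vectors $\delta T$ span $V$. Constant functions annihilate $\delta$, and $\dim V=s-1$. Besides the identity, a closed menu thus needs at least $s-2$ soft operations.

(2) Let $T_j$ be the cap at $j$, so that $T_0$ is constant and $T_{s-1}$ is the identity. We have $\delta T_0f=0$ and
$$\delta T_jf-\delta T_{j-1}f=\Big(\sum_{x\ge j}\delta_x\Big)\big(f(j)-f(j-1)\big).$$
Let $J(\delta,f)$ be the largest absolute value of these $s-1$ terms. Then $J/2\le\langle\delta,f\rangle\le(s-1)J$. Under the hypothesis of Definition 3.3, $J(\delta,f)\le\max_{h\in\mathcal H}J(\delta,h)$. The menu is therefore robust with $K=2(s-1)$.

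(3) If the menu is not spanning, there are Euclidean unit vectors $\delta,f$ with sum zero such that $\delta f=0$ and $\delta T_if=0$ for all soft operations $T_i$. The pairs with $\delta f=0$ form a set of dimension $2s-5$. For each such pair, $\delta Tf=0$ is a nontrivial affine condition on $T$. Indeed, it fails for the function that sends $\{\delta>0\}$ to a maximizer of $f$ and all other symbols to a minimizer. The tuples of $2s-4$ operations that fail for some pair thus form a semialgebraic set of codimension at least $(2s-4)-(2s-5)=1$. Such a set lies in a proper algebraic subset. ∎

*Proof of Corollary 5.3.* Write each $T\in\mathcal F$ as a linear combination of $\mathcal F_0$ whose coefficients have absolute sum at most a constant $\Lambda\ge1$. The distribution $C(e)$ is linear in the operation on each wire.

In the test step, draw $e$ from $\mathcal F_0^n$, and test all values on $P$ together with all $T\in\mathcal F$ on $w$. Expanding these at most $k+1$ operations lets us estimate each residual from queries over $\mathcal F_0$, at a constant-factor cost.

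For a bad candidate, take the assignment on $S$ from Lemma A.3, and condition on the operations drawn outside $S$. Expanding the operations on $S\setminus(P\cup\{w\})$ shows that some choice from $\mathcal F_0$ on these wires has residual norm at least $4\alpha\Lambda^{-W}$. This choice is drawn with probability at least $|\mathcal F_0|^{-W}$. The analysis of Appendix A.5 now applies when the algorithm is run with $\alpha\Lambda^{-W}$ in place of $\alpha$, and with $|\mathcal F_0|$ in place of $|\mathcal F|$. ∎
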